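\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{\bf Blurring Mean Shift with Random Partitions: Cluster Recovery and a Sharp Threshold for the Subset Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blurring mean shift is made scalable by splitting the $n$ observations, at every iteration, into random subsets of size $b$. The result is usually viewed as an approximation to the full-data algorithm. We show that, when the iteration is run to its limit, the subset size decides which clusters are returned, and that small subsets can succeed where the full-data algorithm fails. Our data consist of tight clusters in a Hilbert space, together with outliers. The main results are:
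(1) a recovery theorem for any number of clusters and arbitrary outliers, with a subset size that depends on neither $n$ nor the dimension;
(2) a sharp threshold for two nearby clusters of equal size, where the tolerated fraction of outliers is $e^{-(I+o(1))b}$ for an explicit constant $I$, so that a single outlier is harmless just below $b=(\log n)/I$ and merges the clusters just above it;
(3) a second failure regime at very small $b$, so that the correct subset sizes lie in a window; and
(4) fixed distributions on which the full-data algorithm returns one cluster while the stochastic algorithm recovers both components.
\end{abstract}

\section{Introduction}\label{sec:intro}

Blurring mean shift repeatedly replaces every observation by a kernel-weighted average of its neighbors, and groups the observations that reach the same limit \citep{FH75,Cheng95}. Its convergence has been studied by \citet{Chen15} and \citet{YT24}. One iteration needs $O(n^2)$ distance evaluations. \citet{Shiu24} reduced this to $O(nb)$ by averaging only within the blocks of a fresh random partition into subsets of size $b$. \citet{MCHT25} developed this scheme for functional data, as a stochastic version of their blurring functional mean shift (BFMS), and applied it to about a million ocean profiles.

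\citet{MCHT25} proved that one stochastic step approaches one full-data step as $b\to\infty$. They left open whether the whole stochastic sequence approaches the full-data sequence. They also observed in simulations that the stability of the clustering is not monotone in $b$. Both points lead to the question that a user of the method must answer: for which $b$ does it return the right clusters?

A one-step approximation cannot settle this, because rare subsets matter over many iterations. An outlier within range of two clusters can remain between them and slowly pull them together, which takes about $n$ iterations. With random partitions it eventually lands in an unusually lopsided subset and is absorbed by one of the clusters, which takes about $e^{Ib}$ iterations. We prove that the output is decided by whichever happens first. Consequently the stochastic sequence need not approach the full-data sequence uniformly over the iterations, and their final clusterings can differ although $b\to\infty$. In our examples it is the stochastic clustering that is correct.

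The closest earlier work concerns opinion dynamics. With a flat kernel, the full-data algorithm is the model of \citet{HK02}, and the case $b=2$ is a synchronous form of the model of \citet{DNAW00}. The fact that a light point can merge two heavy clusters is due to this literature. \citet[Theorem~2]{BHT09} determined exactly when it happens for the full-data iteration with a flat kernel on the line; see also the numerical study of \citet{Slanina11}. For $b=2$, \citet{GGL12} proved a mean-field limit on bounded time intervals. Random partitions also underlie the random batch method of \citet{JLL20}, whose long-time error bounds rely on a contractivity that fails when there are several clusters. \citet{TSL26} randomize mean shift differently, through the updated point and the bandwidth. We know of no earlier result that determines how the final clustering depends on the subset size. Our constants are quasi-potentials in the sense of \citet{FW12}. The new difficulty is that an outlier does not move in a fixed landscape: it displaces the clusters and can turn their members into further outliers.

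The contributions of this paper are as follows.
\begin{enumerate}
\item We prove that stochastic BFMS recovers $K$ tight clusters in the presence of a small positive fraction of arbitrary outliers, uniformly in the sample size, the dimension and the number of iterations. The hypothesis compares two large-deviation costs, and it holds whenever the surrogate density has no spurious mode.
\item We prove that a nondegenerate spurious mode lets one outlier defeat every subset size above $C\log n$. For two clusters of equal size, or of any sizes when the kernel is wide, we find the exact exponent of the breakdown point and the exact constant in front of $\log n$.
\item We prove that very small subsets can fail too, because outliers then multiply. On the same data, increasing $b$ changes the output from one cluster to two and back to one.
\item We apply these results to independent samples, including mixtures of Gaussian processes.
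\end{enumerate}

Section~\ref{sec:method} defines the algorithm, the data model and the costs. Section~\ref{sec:conv} states the theorems, Section~\ref{sec:app} applies them to mixtures, and Section~\ref{sec:concl} concludes. In the Supplementary Material, Part~A collects auxiliary facts and Part~B proves the theorems.

\section{Methodology}\label{sec:method}

\subsection{The stochastic BFMS algorithm}

Let $f_1,\dots,f_n$ be elements of a real Hilbert space $\mathcal H$, which we call curves. Fix a range $\tau>0$ and a bandwidth $h\in(0,\infty]$, and put
\[
w(d)=e^{-d^2/2h^2}\,\mathbf 1\{d\le\tau\},\qquad \kappa=w(\tau)>0 .
\]
This is the truncated Gaussian kernel of \citet{MCHT25}, and $h=\infty$ gives the flat kernel. Two curves \emph{see} each other if their distance is at most $\tau$.

Let $b\ge2$ divide $n$; this is the parameter $\tilde n$ of \citet{MCHT25}. Start from $f_i^{(0)}=f_i$. At each step $t$, draw an independent uniform partition of the indices into blocks of size $b$, let $B_t(i)$ be the block of $i$, and set
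\begin{equation}\label{eq:update}
f_i^{(t+1)}=\frac{\sum_{j\in B_t(i)}w(\|f_i^{(t)}-f_j^{(t)}\|)\,f_j^{(t)}}{\sum_{j\in B_t(i)}w(\|f_i^{(t)}-f_j^{(t)}\|)} .
\end{equation}
The choice $b=n$ is the full-data algorithm. A known theorem on averaging implies that the limits $f_i^{(\infty)}$ exist almost surely and that distinct limits are at least $\tau$ apart (Lemma~\ref{lem:limit}). Curves with a common limit form a cluster.

\subsection{Clustered data with outliers}

A \emph{template} consists of centers $v_1,\dots,v_K\in\mathcal H$, $K\ge2$, at mutual distances greater than $\tau$, and positive proportions $p_1,\dots,p_K$ with sum one. We assume throughout that
\begin{equation}\label{eq:gp}
\text{no set of centers has a smallest enclosing ball of radius exactly }\tau .
\end{equation}
This excludes finitely many values of $\tau$.

The data are of \emph{type} $(r,\varepsilon)$ if the indices split into groups $G_1,\dots,G_K$ and at most $\varepsilon n$ outliers, with
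\[
|G_k|\ge(p_k-r)n,\qquad \|f_i-v_k\|\le r\quad(i\in G_k).
\]
The outliers may lie anywhere in $\mathcal H$. Let $\Rec(R,\delta)$ be the event that all but at most $\delta n$ indices $i$ belong to a group $G_k$ and satisfy $\sup_t\|f_i^{(t)}-v_k\|\le R$. If $2R<\tau$, two such curves have the same limit exactly when they belong to the same group. Thus $\Rec(R,\delta)$ implies a misclassification rate of at most $\delta$ and an error of at most $R$ in the centers.

\subsection{The escape cost}

\subsubsection{General templates}

For $x\in\mathcal H$ let $S(x)=\{k:\|x-v_k\|<\tau\}$. Call $x$ \emph{regular} if $S(x)\ne\emptyset$ and no center is at distance exactly $\tau$ from $x$. If the block of an outlier at a regular point $x$ contains the groups in proportions $q$, the outlier moves approximately to
\[
F(x,q)=\frac{\sum_kq_k\,w(\|x-v_k\|)\,v_k}{\sum_kq_k\,w(\|x-v_k\|)} .
\]
Such a block has probability roughly $e^{-b\,\KL(q\|p)}$, where $\KL(q\|p)=\sum_kq_k\log(q_k/p_k)$.

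A \emph{route} from $x$ is a finite sequence of regular points $x_0=x$, $x_{t+1}=F(x_t,q_t)$, that ends at a center. Its \emph{controls} $q_t$ are positive probability vectors, and its cost is $\sum_t\KL(q_t\|p)$. Let $V(x)$ be the infimum of these costs, and define
\[
J=\sup_{x\text{ regular}}V(x),\qquad H=\min_k\log\frac1{1-p_k}.
\]
The \emph{escape cost} $J$ bounds the exponential rate of the lifetime of an outlier. The constant $H$ is the cost of a block from which one group is almost absent. In such a block an outlier can pull the few members of that group away from their center.

For $h<\infty$ and $S\subset\{1,\dots,K\}$ put
\[
\rho_S(x)=\sum_{k\in S}p_k\bigl(e^{-\|x-v_k\|^2/2h^2}-\kappa\bigr),\qquad \rho=\max_S\rho_S .
\]
Up to a constant factor, $\rho$ is the surrogate density of the template, with the kernel lowered so as to be continuous at $\tau$. A \emph{spurious mode} is a local maximum $y$ of some $\rho_S$ with $|S|\ge2$ and $\rho_S(y)=\rho(y)$. At regular points this just means a local maximum of $\rho$ other than a center. A spurious mode is \emph{nondegenerate} if it is regular and the Hessian of $\rho$ there is negative definite.

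\subsubsection{Two clusters}\label{sec:two}

Let $K=2$ and $D=\|v_2-v_1\|\in(\tau,2\tau)$. We identify a probability vector with its second entry and order the centers so that $p=p_2\ge1/2$. Then $H=\log(1/p)$. Put $\beta=D^2/h^2$ and $u_*=\tau/D$. If $x$ sees both centers and projects onto $v_1+u(v_2-v_1)$, then $F(x,q)=v_1+g(u,q)(v_2-v_1)$, where
\[
\logit g(u,q)=\logit q+\beta(u-\tfrac12),\qquad \logit u=\log\frac u{1-u},
\]
and $g(u,1)=1$. A point of the segment loses sight of $v_1$ when $u>u_*$. The \emph{trapping condition} is $g(u_*,p)<u_*$, that is,
\begin{equation}\label{eq:trap}
\log\frac p{1-p}+\frac{D^2}{h^2}\Bigl(\frac\tau D-\frac12\Bigr)<\log\frac{\tau}{D-\tau}.
\end{equation}
It holds for every $h$ and $p$ when $D$ is close to $\tau$, and for all $D\in(\tau,2\tau)$ when $p=1/2$ and $h\ge\tau$. Define
\begin{equation}\label{eq:I}
I=\inf\Bigl\{\sum_{t<N}\KL(q_t\|p):\ N\ge1,\ q_t\in[p,1],\ u_0=\tfrac12,\ u_{t+1}=g(u_t,q_t),\ u_N\ge u_*\Bigr\}.
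\end{equation}
For the flat kernel, \eqref{eq:trap} reads $p<\tau/D$, which is the strict form of the instability condition of \citet{BHT09}. In that case $I=\KL(\tau/D\,\|\,p)$.

\section{Convergence analysis}\label{sec:conv}

All constants may depend on $\tau$, $h$, the proportions and the distances between the centers. They do not depend on $n$, on the data or on the dimension of $\mathcal H$.

\subsection{Main recovery theorem}

\begin{thm}[Recovery of $K$ clusters]\label{thm:K}
For every template the following hold.
\begin{enumerate}
\item[(A)] {\bf Recovery under contamination.} Suppose $J<H$, and let $0<\eta<H-J$. For every sufficiently small $R>0$ there is $b_0$ such that, for all $b\ge b_0$, all $n$, and all data of type $(R/2,\varepsilon)$ with $\varepsilon\le e^{-(J+\eta)b}$,
\begin{equation}\label{eq:rec}
\PP\bigl\{\Rec(R,e^{-\eta b/2})\bigr\}\ge1-e^{-\eta b/4}.
\end{equation}
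\item[(B)] {\bf No spurious mode.} If $h<\infty$ and there is no spurious mode, then $J=0$.
\item[(C)] {\bf Failure of large subsets.} If $h<\infty$ and $y$ is a nondegenerate spurious mode, then for every sufficiently small $R>0$ there is $C$ with the following property. For data of type $(R/2,1/n)$ with one outlier at $y$, and for $C\log n\le b\le n$, the probability of $\Rec(R,\min_kp_k/2)$ tends to zero as $n\to\infty$.
\end{enumerate}
\end{thm}

Part (A) allows $b$ to stay fixed as $n$ grows, so that an iteration has linear cost. When (A) and (C) both apply, a single outlier is harmless for $b_0\le b\le(\log n)/(J+\eta)$, and it displaces an entire group for $b\ge C\log n$.

\subsection{The sharp threshold for the subset size}

In the two-cluster setting, say that data of type $(r,1)$ have \emph{$s$ bridges} if all curves lie within $r$ of the segment $[v_1,v_2]$ and at least $s$ of them lie within $r$ of its midpoint.

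\begin{thm}[Sharp threshold]\label{thm:two}
In the setting of Section~\ref{sec:two}, assume \eqref{eq:trap}. Then $0<I<H$, and the following hold.
\begin{enumerate}
\item[(A)] {\bf Below the threshold.} If $p=1/2$ or $h\ge D/2$, then $J\le I$. Hence, for $0<\eta<H-I$, small $R$ and $b\ge b_0$, the bound \eqref{eq:rec} holds for all data of type $(R/2,\varepsilon)$ with $\varepsilon\le e^{-(I+\eta)b}$.
\item[(B)] {\bf Above the threshold.} For all $\eta\in(0,I)$ and $c>0$ there is $r>0$ with the following property. Let $b\to\infty$ along any sequence of data sets of type $(r,1)$ with $s\ge1$ bridges, where $s/n\ge e^{-(I-\eta)b}$. Then
\[
\PP\bigl\{\Rec\bigl((D-\tau)/5,\,(1-p)/2\bigr)\bigr\}\to0 .
\]
If also $b\ge c\log n$, then $\PP\{f_1^{(\infty)}=\dots=f_n^{(\infty)}\}\to1$.
\item[(C)] {\bf Very small subsets.} Given $\tau,h,p$, an integer $b\ge2$ and $\zeta>0$, there is $\gamma>0$ with the following property. If $D\le\tau+\gamma$, $r\le\gamma$, and the data are of type $(r,1)$ with one bridge, then $\PP\{f_1^{(\infty)}=\dots=f_n^{(\infty)}\}\ge1-\zeta$.
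\end{enumerate}
\end{thm}

When (A) applies, the smallest fraction of outliers that can prevent recovery is therefore
\[
\max\bigl\{1/n,\ e^{-(I+o(1))b}\bigr\},
\]
where $o(1)$ refers to $b\to\infty$ followed by $r\to0$.

For a concrete consequence, fix an integer $B$, let $p=1/2$, and take $D$ sufficiently close to $\tau$. Put one curve at the midpoint and divide the others evenly between $v_1$ and $v_2$. For small $\eta$, large $b_0$ and large $n$, each row below holds with probability at least $0.99$ for every admissible $b$ in its range.
\begin{center}
\begin{tabular}{ll}
\hline
Subset size & Output\\ \hline
$2\le b\le B$ & one cluster\\
$b_0\le b\le(\log n)/(I+\eta)$ & both groups recovered\\
$(\log n)/(I-\eta)\le b\le n$ & one cluster\\ \hline
\end{tabular}
\end{center}
These data are bounded, as the one-step law of large numbers of \citet{MCHT25} requires. Yet $b\to\infty$ does not make the stochastic and full-data clusterings agree. The threshold can have a practical size: for the flat kernel with $p=1/2$ and $D=1.5\tau$ we have $I\approx0.0566$, and $(\log n)/I\approx244$ at $n=10^6$.

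\begin{rmk}[scope]
The theorems concern a fixed bandwidth and the clustering defined by the limits. They do not cover the initial bandwidth schedule of \citet{MCHT25}, and a stopping rule can interrupt a slow merger. The table proves that performance need not be monotone in $b$. We do not claim that the same mechanism produced the non-monotonicity in their simulation.
\end{rmk}

\section{Application to mixture models}\label{sec:app}

\begin{cor}[Independent samples]\label{cor:iid}
Let $\mathcal H$ be separable and let $f_1,f_2,\dots$ be independent with law $P$.
\begin{enumerate}
\item[(A)] {\bf Gaussian process mixtures.} Suppose $J<H$, and fix $\eta$ and $R$ as in Theorem~\ref{thm:K}(A). Let $P$ be the mixture with weights $p_k$ of the laws of $v_k+\sigma\xi_k$, where $\xi_k$ is centered Gaussian and $\E\|\xi_k\|^2\le1$. There are $b_0$ and $c_0>0$, independent of $\sigma$ and the covariances, such that for every fixed $b\in[b_0,c_0/\sigma^2]$,
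\begin{equation}\label{eq:iid}
\liminf_{n\to\infty}\PP\bigl\{\Rec(R,e^{-\eta b/2})\bigr\}\ge1-e^{-\eta b/4}.
\end{equation}
\item[(B)] {\bf Success of subsets and failure of the full data.} In the setting of Theorem~\ref{thm:two}(A), let $r$ be sufficiently small. Suppose that $P$ is supported within $r$ of $[v_1,v_2]$, has the midpoint in its support, and gives mass greater than $p_k-r$ to the ball of radius $r$ about $v_k$. Let $\varepsilon$ be the mass outside these two balls. Then \eqref{eq:iid} holds for every fixed $b$ with $b_0\le b<\log(1/\varepsilon)/(I+\eta)$. Almost surely, the full-data algorithm returns a single cluster for all large $n$.
\end{enumerate}
\end{cor}

\begin{proof}
For (A), Gaussian concentration gives $\PP\{\|\xi_k\|>1+x\}\le e^{-x^2/2}$. If $c_0$ is small, then $\PP\{\sigma\|\xi_k\|>R/2\}\le e^{-Hb}$. By the law of large numbers, the data are almost surely of type $(R/2,e^{-(J+\eta)b})$ for large $n$, and Theorem~\ref{thm:K}(A) applies. The first claim of (B) follows in the same way. For the second, the data eventually have a bridge, so Theorem~\ref{thm:two}(B) applies with $b=n$.
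\end{proof}

In (B), $\varepsilon$ can be arbitrarily small. An arbitrarily small amount of mass between the components thus defeats the full-data algorithm, while a fixed subset size recovers them.

\section{Conclusion}\label{sec:concl}

The subset size of stochastic BFMS controls robustness as well as cost. Subsets must be large enough that an outlier does not dislodge its neighbors. When the surrogate density has a spurious mode, they must also be small enough that sampling noise frees the outliers trapped there. We have proved a recovery theorem for any number of clusters and located the upper limit exactly for two. The exact exponent for $K\ge3$, the case $J\ge H$, and the exact lower limit remain open.

\appendix
\section*{Supplementary Material}

\section{Auxiliary facts}

Probabilities that concern one step are conditional on the past. Since \eqref{eq:update} takes convex combinations, a convex set that contains all curves continues to do so. We use two standard sampling bounds.

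\begin{enumerate}
\item[(S1)] \citep[Theorems 1 and 4]{Hoeffding63} If a set contains a fraction at least $a$ of the curves and $x<a$, a given block has at most $xb$ members in it with probability at most $e^{-b\,\KL(x\|a)}$. The symmetric bound holds for the upper tail. Also, by a union bound, a block has at least $xb$ members in a set of fraction at most $a$ with probability at most $2^ba^{xb}$. If one or two members of the block are specified, these bounds apply to the remaining members, which for fixed $a,x$ changes the exponents by $o(b)$.
\item[(S2)] (Azuma's inequality; see \citealp{McD98}.) If $Y$ depends on the first $j$ entries of a uniform random permutation and changes by at most $a$ under a transposition, then $\PP\{Y\ge\E Y+x\}\le e^{-x^2/2ja^2}$.
\end{enumerate}

\begin{lem}\label{lem:limit}
Almost surely all $f_i^{(\infty)}$ exist, and distinct limits are at least $\tau$ apart.
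\end{lem}

\begin{proof}
We use the following theorem \citep{Lorenz05,HT13}. Let $A(t)$ be stochastic matrices with positive diagonals, symmetric zero patterns, and positive entries bounded away from zero. Then every solution of $x(t+1)=A(t)x(t)$ converges, and $x_i$ and $x_j$ have the same limit if $A_{ij}(t)>0$ infinitely often. This applies to \eqref{eq:update} coordinatewise in the span of the data, with lower bound $\kappa/b$. Any two curves share a block infinitely often. If their limits are less than $\tau$ apart, they therefore interact infinitely often, and the limits coincide.
\end{proof}

\begin{lem}\label{lem:avg}
Let $x_1,\dots,x_j$ lie within $d\le\tau$ of $x$. Let $\bar x$ be their mean, $\nu=j^{-1}\sum_l\|x_l-\bar x\|^2$, and $y$ their mean with weights $w(\|x-x_l\|)$. Then $\|y-\bar x\|\le d\nu/(\kappa h^2)$. If all $x_l$ lie within $L$ of $z$ and $2Ld\le\kappa h^2$, then $\|y-z\|^2\le j^{-1}\sum_l\|x_l-z\|^2$, and hence
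\[
e^{\lambda\|y-z\|^2}\le\frac1j\sum_le^{\lambda\|x_l-z\|^2}\qquad(\lambda\ge0).
\]
\end{lem}

\begin{proof}
The weights are at least $\kappa$ and are $(d/h^2)$-Lipschitz in $x_l$, so their empirical standard deviation is at most $d\sqrt\nu/h^2$. The difference $y-\bar x$ is the covariance of the weights with the points, divided by the mean weight. Cauchy--Schwarz gives the first bound. Next, $\|y-z\|^2\le\|\bar x-z\|^2+2L\|y-\bar x\|\le\|\bar x-z\|^2+\nu$, which is the second. Jensen's inequality gives the third.
\end{proof}

Join two members of a block if they see each other. Call a connected component of this graph \emph{wide} if its diameter in $\mathcal H$ exceeds $\tau/4$.

\begin{lem}\label{lem:diss}
Given $z$ and $L$, put $d=\min\{\tau/4,\kappa h^2/2L\}$, $\lambda=2b\log(2b^2)/(\kappa d^2)$ and $\varphi(x)=e^{\lambda\|x-z\|^2}$. For a component lying within $L$ of $z$, the update does not increase the sum of $\varphi$ over the component. If the component is wide, the sum is multiplied by at most $1-1/(2b)$.
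\end{lem}

\begin{proof}
Let $x_i$ and $y_i$ be the old and new positions, and $\Sigma$ the old sum. Call $i$ \emph{stretched} if it has a neighbor farther away than $d$. Its normalized weights $W_{ij}$ on itself and on that neighbor are at least $\kappa/b$, so
\[
\|y_i-z\|^2=\sum_jW_{ij}\|x_j-z\|^2-\sum_jW_{ij}\|x_j-y_i\|^2\le\max_j\|x_j-z\|^2-\frac{\kappa d^2}{2b}.
\]
Thus $\varphi(y_i)\le\Sigma/(2b^2)$, and the stretched curves contribute at most $\Sigma/(2b)$ in total.

If $i$ is not stretched, Lemma~\ref{lem:avg} bounds $\varphi(y_i)$ by the mean of $\varphi$ over its neighborhood, which includes $i$. Since $3d\le\tau$, the neighborhoods of two unstretched curves are equal or disjoint. If all members of such a neighborhood are unstretched, it is the whole component. The component is then not wide, and the sum does not increase. Otherwise each such neighborhood has a stretched member, so the unstretched curves contribute at most $(1-1/b)\Sigma$.
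\end{proof}

We use this lemma as a time bound. For $s\ge1$ put
\begin{equation}\label{eq:T}
T=\lceil b^3n/s\rceil\le n^4 .
\end{equation}
Suppose that, between two stopping times, a fixed set of curves stays within $L$ of $z$ and sees no other curves, and that at each step each of them lies in a wide component with probability at least $s/(4n)$. The expected sum of $\varphi$ then contracts by the factor $1-s/(8nb)$ per step. Since $1\le\varphi\le e^{\lambda L^2}$,
\begin{equation}\label{eq:time}
\PP\{\text{this period lasts at least $T$ steps}\}\le e^{\lambda L^2-b^2/8}\to0\qquad(b\to\infty).
\end{equation}

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:K}(A)}

Put $\zeta=\eta/10$ and $\delta=e^{-(J+\eta/2)b}$. Choose $\alpha\in(0,\min_kp_k/2)$ with $\KL(\alpha\|p_k-\alpha)>H-\zeta$ for all $k$. Take $R$ small and then $b$ large. In particular, curves within $R$ of the same center see each other, and curves within $R$ of different centers do not. Without outliers each group stays in its ball, so we may assume that there is one. Then $n\ge e^{\eta b}$. The letter $C$ denotes constants independent of $n$, $b$ and the data.

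\medskip\noindent{\bf Step 1: a potential.}
Let
\[
\varphi_k(x)=\exp\bigl\{2Hb\,(\|x-v_k\|^2/R^2-1)\bigr\}.
\]
Initially the curves of $G_k$ are \emph{attached} to $k$ and the outliers are \emph{detached}. After each step, a curve that was attached to $k$ becomes detached if $\varphi_k>1$ at its new position. A curve that was detached becomes attached to $k$ if $\varphi_k\le1/4$ there. The \emph{load} of a curve attached to $k$ is its value of $\varphi_k$.

Let $Q_t$ be the number of outliers plus the number of detachments up to time $t$. Let $\Psi_t$ be $Q_t$ plus the total load, and let $T_*$ be the first time that $\Psi_t>\delta n$. Then
\[
\Psi_0\le\varepsilon n+ne^{-3Hb/2}\le2ne^{-(J+\eta)b}.
\]
If $T_*=\infty$, at most $\delta n$ curves are ever detached, so $\Rec(R,\delta)$ holds. It remains to bound $\PP\{T_*<\infty\}$.

Call an attached curve \emph{inner} if its load is at most $\sqrt\delta$. It then lies within $R_1=R\sqrt{1-\eta/(8H)}$ of its center. Before $T_*$, all but $2\sqrt\delta\,n$ curves are inner, and the fraction of inner curves attached to $k$ is $p_k+O(R)$.

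\medskip\noindent{\bf Step 2: blocks containing detached curves.}
By \eqref{eq:gp} there is $\tau_0<\tau$ such that, for small $R$, any set of centers within $\tau+R$ of one point lies in a ball of radius $\tau_0$. A convex combination $z=\sum\pi_kv_k$ of centers in such a ball satisfies
\begin{equation}\label{eq:tau0}
\sum_k\pi_k\|z-v_k\|^2\le\tau_0^2 .
\end{equation}
Suppose that a curve at $x$ is the only detached member of its block and sees another member. It moves to within $R$ of $(1-\theta)x+\theta z$, where $\theta\ge\kappa/2$ and $z$ is such a combination of centers within $\tau+R$ of $x$. We have
\[
\sum_k\pi_k\|(1-\theta)x+\theta z-v_k\|^2\le(1-\theta)^2(\tau+R)^2+\bigl(1-(1-\theta)^2\bigr)\tau_0^2\le(\tau-2\gamma)^2
\]
for some $\gamma>0$ independent of $R$. Take $R<\gamma$. The curve then lands within $\tau-\gamma$ of a center.

Call a detached curve \emph{active} if it is within $\tau-\gamma$ of a center, and \emph{dormant} otherwise. It is \emph{engaged} at a step if it is active, or if it is dormant and sees an attached member of its block. A block containing an engaged curve is \emph{clean} if it contains no other detached curve and at least $\alpha b$ curves attached to each center. Otherwise that block is \emph{dirty}. We record three facts.
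\begin{enumerate}
\item[(i)] In a block with no engaged curve, nobody detaches, and the total load of the previously attached curves does not increase. This is Lemma~\ref{lem:avg} with $d=2R$ and $L=R$.
\item[(ii)] In a clean block, the engaged curve changes the update of each attached curve by at most $2\tau/(\kappa\alpha b)$. With Lemma~\ref{lem:avg}, the sum of their new values of $\varphi_k$ is therefore at most $C$ times their old total load.
\item[(iii)] No member of a clean block is dormant after the step. Hence a curve can become dormant only in a dirty block.
\end{enumerate}

\noindent{\bf Step 3: escape.}
We claim that there is an integer $N$ with the following property. If a curve is active at time $t<T_*$, then with probability at least $e^{-(J+3\zeta)b}$ it becomes attached, or $T_*$ occurs, by time $t+N$.

Let $x$ be its position, and let $a_k$ be the mean of $w(\|x-f_j^{(t)}\|)$ over the inner curves attached to $k$. The vector $a$ belongs to the compact set $\mathcal A$ of vectors in $[0,1]^K$ that have an entry at least $\kappa$ and whose support indexes centers in a ball of radius $\tau_0$. For $a\in\mathcal A$ put $Y(a,q)=\sum q_ka_kv_k/\sum q_ka_k$, and pick $l$ with $a_l\ge\kappa$. Raising the $l$th entry of $p$ and renormalizing moves $Y(a,p)$ along a segment toward $v_l$. By \eqref{eq:tau0}, and because a line meets a sphere at most twice, we can choose $q$ with $\KL(q\|p)<\zeta$ such that $Y(a,q)$ is regular. The \emph{plan} for $a$ consists of this $q$, then the controls of a route from $Y(a,q)$ of cost less than $J+\zeta$, and finally $p$.

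The map $Y$ is continuous, and $F$ is continuous at regular points. Hence there is $\iota(a)>0$ such that the following holds for small $R$ and large $b$. Suppose that at each step of the plan the other members of the curve's block are inner and have the prescribed proportions up to $O(1/b)$. Suppose also that their mean weights at the first step are within $2\iota(a)$ of $a$. Then the curve follows the route closely, and at the last step it sees only the inner members attached to one center. It lands within $R_1+O(1/b)$ of that center, and so it has become attached.

Finitely many balls of radius $\iota(a)$ about points $a$ cover $\mathcal A$. We use only their plans, which fixes $N$ and an upper bound on $R$. Since $b^2=o(n)$, Stirling's formula shows that the block prescribed by a control $q$ has probability at least $\exp\{-b(\KL(q\|p)+O(R)+o(1))\}$. Given its composition, Chebyshev's inequality gives the condition on the mean weights with probability at least $1/2$. Multiplying over the plan proves the claim for small $R$.

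\medskip\noindent{\bf Step 4: counting.}
Fix a finite horizon $t_0$. Let $\Psi$ and $Q$ denote the values at time $T_*\wedge t_0$. Summing over the earlier steps, let $X$ count active curves, $X'$ engaged dormant curves, and $Z$ dirty blocks. Apply Step~3 repeatedly within each period during which a curve is detached. There are $Q$ such periods, so
\begin{equation}\label{eq:X}
\E X\le Ne^{(J+3\zeta)b}\,\E Q\le Ne^{(J+3\zeta)b}\,\E\Psi .
\end{equation}

By (S1), the block of an active curve is dirty with probability at most $Ke^{-(H-\zeta)b}+2b\delta\le3b\delta$. The same bound holds for a dormant curve, given that a specified attached curve that it sees is in its block. Sum over these attached curves, of which a block contains at most $b$. It follows that a dormant curve is engaged in a dirty block with probability at most $3b^2\delta$ times its probability of being engaged. Thus $\E Z\le3b^2\delta\,\E(X+X')$.

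By (iii), there are at most $\varepsilon n+bZ$ dormant periods, and each engagement of a dormant curve either ends one or occurs in a dirty block. Hence $X'\le\varepsilon n+2bZ$. The last two inequalities give
\begin{equation}\label{eq:Z}
\E(X'+Z)\le3\varepsilon n+Cb^3\delta\,\E X .
\end{equation}

A detachment replaces a value $\varphi_k>1$ by a contribution of $1$ to $Q_t$. Attachments add at most $Q/4$ to the load in total. Apart from attachments, a dirty block or a block with an engaged dormant curve raises $\Psi_t$ by at most $b$. The expected load in the block of a given active curve is at most $2b\delta$. With (i) and (ii), this yields
\[
\E\Psi\le\Psi_0+\tfrac14\E\Psi+b\,\E(X'+Z)+Cb\delta\,\E X .
\]
Insert \eqref{eq:X} and \eqref{eq:Z}. Since $b^4\delta e^{(J+3\zeta)b}\to0$, we obtain $\E\Psi\le Cbne^{-(J+\eta)b}$. By Markov's inequality, $\PP\{T_*\le t_0\}\le Cbe^{-\eta b/2}\le e^{-\eta b/4}$. Let $t_0\to\infty$. \qed

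\subsection{Proof of Theorem~\ref{thm:K}(B)}

Let $x$ be regular, $S=S(x)$, and let $L_S$ be the affine hull of $\{v_k:k\in S\}$. Convexity of the exponential gives the usual ascent inequality for mean shift \citep{CM02}:
\begin{equation}\label{eq:ascent}
\rho(F(x,p))\ge\rho_S(F(x,p))\ge\rho(x)+\frac{\kappa\min_kp_k}{2h^2}\,\|F(x,p)-x\|^2 .
\end{equation}
The map $q\mapsto F(x,q)$ is open onto the relative interior of the convex hull of these centers. Each point of that hull is at distance less than $\tau$ from a center, so regular points are dense in it. Also $V(x)\le\KL(q\|p)+V(F(x,q))$ whenever $F(x,q)$ is regular.

Suppose $J>0$. For $0<a<J$ let $M(a)=\sup\{\rho(x):x\text{ regular},\ V(x)>a\}$. Take a maximizing sequence $x_j$ with a common set $S=S(x_j)$. Here $|S|\ge2$, since otherwise $V(x_j)=0$. The point $F(x_j,p)$ is a limit of regular points with $V>a$, so $\rho(F(x_j,p))\le M(a)$. By \eqref{eq:ascent}, $F(x_j,p)-x_j\to0$. Along a subsequence, $x_j$ therefore converges to a critical point $y$ of $\rho_S$ in the convex hull, with $\rho_S(y)=\rho(y)=M(a)$.

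A real-analytic function on a finite-dimensional space takes finitely many values at its critical points in a compact set \citep{SS72}. Applying this on each $L_S$ shows that $M$ takes finitely many values. Choose $a'<a$ with $M(a')=M(a)$, and take $x_j,S,y$ as above for this $a$. The weights at $x_j$ converge to positive limits on $S$. So for large $j$ the set $\{F(x_j,q):\KL(q\|p)<a-a'\}$ contains a fixed neighborhood $U$ of $y$ in $L_S$. Every regular point of $U$ has $V>a'$. By density,
\[
\rho_S\le\rho\le M(a')=\rho_S(y)\quad\text{on }U .
\]
Orthogonal projection onto $L_S$ does not decrease $\rho_S$. Hence $y$ is a local maximum of $\rho_S$ in $\mathcal H$, and so it is a spurious mode. \qed

\subsection{Proof of Theorem~\ref{thm:K}(C)}

Let $S=S(y)$. The derivative of $F(\cdot,p)$ at its fixed point $y$ is $h^{-2}$ times a covariance operator of the centers. It also equals the identity plus a positive multiple of the Hessian of $\rho$. Its norm is therefore less than one. Choose a closed ball $U$ about $y$, consisting of regular points with the same set $S$, which $F(\cdot,p)$ maps into a smaller concentric ball.

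Take $T$ from \eqref{eq:T} with $s=1$. Let $T_*$ be the first time that a member of some group is farther than $3R$ from its center. By (S2) and a union bound, if $b\ge C\log n$ with $C$ large, the following holds with probability $1-o(1)$ for all blocks before $T_*\wedge T$. The group proportions are $p+O(R)$, and the block mean of each group is within $R/4$ of the mean of that whole group.

On this event, for small $R$, induction shows that up to time $T_*\wedge T$ the outlier stays in $U$ and every group has diameter at most $R$. Indeed, the outlier moves from $x\in U$ to $F(x,p)+O(R+1/b)\in U$. By Lemma~\ref{lem:avg}, a group member moves to within $R/4+O(R^3+1/b)\le R/2$ of its group's mean.

During this period the outlier and the groups in $S$ see no other curves. Each of them lies in a wide component whenever its block contains the outlier and members of all groups, which has probability at least $1/(4n)$. By \eqref{eq:time}, $T_*\le T$ with probability $1-o(1)$. At time $T_*$ an entire group is farther than $2R$ from its center. \qed

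\subsection{The constant $I$, and proof of Theorem~\ref{thm:two}(A)}

The function $g$ is nondecreasing in both arguments. On $[1/2,1]$ the function $g(u,p)-u$ is concave, nonnegative at $1/2$, and negative at $u_*$. So there is $u_+\in[1/2,u_*)$ such that it is nonnegative on $[1/2,u_+]$ and negative on $(u_+,1]$. Crossing a fixed level in $(u_+,u_*)$ requires a control bounded away from $p$, whence $I>0$. Since $p<u_*$, the single control $u_*$ gives $I\le\KL(u_*\|p)<H$.

A regular point that sees one center has $V=0$. Consider one that sees both and has coordinate $u$. If $u\ge1/2$, use nearly optimal controls from \eqref{eq:I}, slightly increased so that the coordinate never equals $u_*$. By monotonicity the coordinate passes $u_*$, after which the point moves to $v_2$ at no cost. Thus $V\le I$. If $u<1/2$ and $p=1/2$, use symmetry. If $u<1/2<p$ and $\beta\le4$, then $\logit u\le\beta(u-1/2)$, so $\logit g(u,p)\ge\logit u+\logit p$. Finitely many steps with control $p$ then lead into $[1/2,p]$. Hence $J\le I$, and Theorem~\ref{thm:K}(A) gives the rest. \qed

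\medskip
For part (B) we need a form of \eqref{eq:I} that tolerates errors at every step.

\begin{lem}\label{lem:trap}
For each $\zeta>0$ there are $\iota>0$ and $N$ with the following property. Let $y_0,\dots,y_j\in[1/2,1]$ and $q_t\in[p,1]$ satisfy
\[
y_0\le\tfrac12+\iota,\qquad y_{t+1}\le g(y_t,q_t)+\iota,\qquad y_j\ge u_*-\iota .
\]
Then the last $\min\{N,j\}$ controls have total cost at least $I-\zeta$.
\end{lem}

\begin{proof}
First let $\iota=0$. For small $x>0$, the control $p+x$ advances any point of $[1/2,u_+]$ by at least a constant times $x$, at cost $O(x^2)$. So some level $u_1\in(u_+,u_*)$ can be passed from $1/2$ at cost at most $\zeta/2$. By monotonicity, any path from below $u_1$ to $u_*$ costs at least $I-\zeta/2$.

Some iterate of $g(\cdot,p)$, say the $N_1$th, maps $1$ below $u_1$. By continuity, so do any $N_1$ controls with total cost less than some $x_1>0$. Let $N=N_1(\lceil I/x_1\rceil+1)$. A path of $N$ steps with cost at most $I$ contains such a run of controls. Hence every path of $N$ steps ending at or above $u_*$ costs at least $I-\zeta/2$, wherever it starts. Shorter paths from $1/2$ cost at least $I$. Only paths of at most $N$ steps are involved, so compactness extends both bounds to small $\iota>0$ with a further loss of $\zeta/2$.
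\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}(B)}

Let $\zeta=\eta/4$, and take $\iota$ and $N$ from Lemma~\ref{lem:trap}. Since $I<H$, we can choose $\alpha,\delta_1\in(0,(1-p)/4)$ with
\begin{equation}\label{eq:alpha}
\KL(\alpha\,\|\,1-p-2\delta_1)>I .
\end{equation}
Put
\[
d_1=\kappa\alpha\tau/2,\quad d_2=\kappa\delta_1d_1/2,\quad d_3=\kappa\delta_1d_2/4,\quad d_4=\kappa d_3/2,\quad N_2=\lceil12/(cI)\rceil .
\]
Fix $\gamma>0$ with $4\gamma<\min\{d_4,\,D-\tau,\,(1-u_*)\tau\}$. Then choose $R$, $\delta$ and $r$, in this order, each sufficiently small in terms of all previous constants. Take $T$ from \eqref{eq:T}. The hypothesis on $s$ gives
\begin{equation}\label{eq:Tsmall}
Te^{-(I-2\zeta)b}\to0 .
\end{equation}
The \emph{coordinate} of a curve $f$ now means $\langle f-v_1,v_2-v_1\rangle/D\in[-r,D+r]$. All curves stay within $r$ of the segment, so their distances exceed their coordinate differences by at most $2r$.

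\medskip\noindent{\bf Step 1: the clusters stay tight while they move.}
Start with $a_1(0)=0$ and $a_2(0)=D$. The \emph{core} $\mathcal C_k(t)$ is the set of curves whose coordinate at time $t$ is within $R$ of $a_k(t)$. Let $a_k(t+1)$ be the mean of these coordinates, so that $|a_k(t+1)-a_k(t)|\le R$. Call $t$ \emph{tight} if $|\mathcal C_k(t)|\ge(p_k-\delta)n$ for $k=1,2$. Put $D_t=a_2(t)-a_1(t)$. Let $t_1$ be the first time at which $D_t<\tau+\gamma$, or $t$ is not tight, or $t=T$.

Let $\mathcal Z_1(t)$ be the set of curves with coordinate at most $a_1(t)+\gamma/4$, and $\mathcal Z_2(t)$ the set with coordinate at least $a_2(t)-\gamma/4$. For $t<t_1$, every curve sees all of at least one core, because $D<2\tau$. A curve of $\mathcal Z_k(t)$ sees all of $\mathcal C_k(t)$ and none of the other core.

Call a block \emph{sound} if it has at least $\alpha b$ members in each core and at most $Rb$ members in neither. By (S1), \eqref{eq:alpha} and the choice of $\delta$, a block is unsound with probability at most $e^{-Ib}$, even given two of its members. There is a constant $C_0$, independent of $R$, such that in a sound block
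\begin{equation}\label{eq:sound}
\text{every new coordinate lies in }[a_1(t)-C_0R,\ a_2(t)+C_0R],
\end{equation}
and each member of $\mathcal Z_k(t)$ gets a coordinate within $C_0R$ of $a_k(t)$. Such a member belongs to $\mathcal Z_k(t+1)$. The expected number of visits by curves to unsound blocks before $t_1$ is at most $nTe^{-Ib}=o(n)$. So with probability $1-o(1)$ we have $|\mathcal Z_k(t)|\ge(p_k-\delta/2)n$ for all $t<t_1$.

Call a sound block \emph{typical} if it has at most $R^2b$ members outside the cores and, for each $k$, the mean coordinate of its members in $\mathcal C_k(t)$ is within $R^2$ of $a_k(t+1)$. By the first bound of Lemma~\ref{lem:avg}, a member of $\mathcal Z_k(t)$ in a typical block gets a coordinate within $O(R^2)$ of $a_k(t+1)$. It therefore belongs to $\mathcal C_k(t+1)$.

Give curve $i$ the bounded vector $\xi_i\in\mathbb R^4$ formed by its two core indicators and their products with its coordinate. A block is typical if its mean of $\xi$ is within a fixed positive distance of the overall mean $\bar\xi$. The sum $\sum_B\|\sum_{i\in B}(\xi_i-\bar\xi)\|$ over all blocks has expectation $O(n/\sqrt b)$ and changes by $O(1)$ under a transposition. By (S2), more than a fraction $\delta/2$ of the blocks are atypical with probability at most $e^{-c'n}$, for some $c'>0$. Since $T\le n^4$, we conclude that $t_1$ is tight with probability $1-o(1)$.

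\medskip\noindent{\bf Step 2: the bridges survive.}
Follow one of the $s$ bridges. Write its coordinate as $a_1(t)+u_tD_t$, and put $y_t=\min\{1,\max(u_t,1-u_t)\}$. It is \emph{alive} until it has been in an unsound block or $y_t\ge u_*-\iota$. While alive it sees both cores entirely. In a sound block, let $q_t'$ be the share of $\mathcal C_2(t)$ among the core members, and put $q_t=\max\{q_t',1-q_t',p\}$. Up to an error $O(R)$, the value $u_{t+1}$ is the number with logit
\[
\logit q_t'+(D_t^2/h^2)(u_t-\tfrac12).
\]
Taking absolute values and using $D_t\le D+2r$ gives $y_{t+1}\le g(y_t,q_t)+\iota$.

Let $Y_t=\KL(q_t\|p)\in[0,H]$ at such steps before $t_1$, and $Y_t=0$ otherwise. Each core contains a fraction at most $p+\delta$ of the curves. If $q_t\ge x>p$, the block has at least $(1-R)xb$ members in one core. By (S1) and uniform continuity,
\[
\PP\{Y_t\ge y\mid\text{past}\}\le e^{-b(y-\zeta/2N)},\qquad\text{so}\qquad\E[e^{bY_t}\mid\text{past}]\le1+bHe^{b\zeta/2N}.
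\]
Thus a given run of at most $N$ terms $Y_t$ has sum at least $I-\zeta$ with probability at most $e^{-(I-2\zeta)b}$. By Lemma~\ref{lem:trap} and \eqref{eq:Tsmall}, the bridge is alive at $t_1$ with probability $1-o(1)$. By Markov's inequality, at least $s/2$ bridges are alive at $t_1$ with probability $1-o(1)$.

Before $t_1$, a sound block containing a live bridge is a single wide component. While $s/2$ bridges are alive, each curve lies in such a block with probability at least $s/(4n)$. By \eqref{eq:time}, $t_1<T$ with probability $1-o(1)$. With Step~1, this shows that with probability $1-o(1)$,
\[
t_1\text{ is tight}\qquad\text{and}\qquad\tau\le D_{t_1}<\tau+\gamma .
\]
All but $2\delta n$ coordinates then lie in an interval of length at most $\tau+(D-\tau)/2$. This excludes $\Rec((D-\tau)/5,(1-p)/2)$ and proves the first assertion. From now on assume $b\ge c\log n$.

\medskip\noindent{\bf Step 3: no curve is left behind.}
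Fix $t_0\le T$ and count the curves with coordinate less than $a_1(t_0)-\gamma/2$. We may assume $(N_2+C_0)R\le\gamma/2$. During the next $N_2$ steps, as long as they precede $t_1$, a sound block produces no such curve, by \eqref{eq:sound}. Neither does a block that contained none. So the expected count is multiplied by at most $be^{-Ib}$ at each step. For large $b$ we have $n(be^{-Ib})^{N_2}\le n^{-5}$.

Argue likewise at the other end, and take a union bound over $t_0$. Since $D_t$ changes by at most $2R$ per step, $t_1\ge N_2$, and we may use $t_0=t_1-N_2$. With probability $1-o(1)$, all coordinates at time $t_1$, and hence at all later times, lie in
\[
[A_1,A_2]=[a_1(t_1)-\gamma,\ a_2(t_1)+\gamma],\qquad \tau\le A_2-A_1\le\tau+3\gamma .
\]

\noindent{\bf Step 4: the middle fills.}
Let $\mathcal E_k$ be the set of curves with coordinate within $4\gamma$ of $A_k$. Call the remaining curves \emph{central}. A central curve sees every curve. At time $t_1$ the live bridges are central, at most $2\delta n$ curves are central, and $|\mathcal E_k|\le(p_k+\delta)n$. Let $t_2$ be the first later time at which more than $\delta_1n$ curves are central, or some $|\mathcal E_k|$ exceeds $(p_k+\delta_1)n$, or $t=t_1+T$.

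Before $t_2$ we have $|\mathcal E_k|\ge(p_k-2\delta_1)n$. Call a block \emph{balanced} if it has at least $\alpha b$ members in each $\mathcal E_k$. By \eqref{eq:alpha}, a block is unbalanced with probability at most $e^{-Ib}$, even given two members. A curve outside $\mathcal E_1$ sees all of $\mathcal E_2$. In a balanced block it therefore gets a coordinate at distance at least $d_1>4\gamma$ from $A_1$. The same holds with the ends exchanged. So a curve can enter $\mathcal E_k$ only in an unbalanced block.

By \eqref{eq:Tsmall}, with probability $1-o(1)$ only $o(n)$ curves and $o(s)$ bridges visit an unbalanced block between $t_1$ and $t_2$. The loss in Step~2 was also $o(s)$, so at least $s/2$ bridges remain central. A balanced block with a central curve is a wide component, and \eqref{eq:time} applies again. Hence, with probability $1-o(1)$, more than $\delta_1n$ curves are central at time $t_2$. The last step also leaves, for each $k$, at least $\delta_1n$ coordinates at distance at least $d_1$ from $A_k$.

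\medskip\noindent{\bf Step 5: three more steps.}
The \emph{depth} of a curve is the distance of its coordinate from $\{A_1,A_2\}$. Each statement below holds with probability $1-o(1)$, by (S1) and Markov's inequality.

In the next step, all but $o(n)$ curves lie in blocks having, for each $k$, at least $\delta_1b/2$ coordinates at distance at least $d_1$ from $A_k$. So at least $\delta_1n/2$ central curves reach depth at least $d_2$, and they see every curve. In the second step, all but a fraction $e^{-c''b}$ of the blocks contain $\delta_1b/4$ of them, for some $c''>0$. All members of these blocks reach depth at least $d_3$. In the third step, the probability that the exceptional curves fill half of some block is at most $n2^be^{-c''b^2/2}\to0$. So every curve reaches depth at least $d_4>4\gamma$.

The configuration now has diameter less than $\tau$. By Lemma~\ref{lem:limit}, all limits coincide. \qed

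\subsection{Proof of Theorem~\ref{thm:two}(C)}

Here $b$ is fixed, and $o(1)$ refers to $\gamma\to0$, uniformly in $n$ and $t$. Take $\lambda$ from Lemma~\ref{lem:diss} with $L=2\tau$. Let $v_0$ be the midpoint and put $\Phi_k(t)=n^{-1}\sum_i\exp\{\lambda\|f_i^{(t)}-v_k\|^2\}$ for $k=0,1,2$. All three are nonincreasing in $t$.

Every curve stays within $\tau/2+2\gamma$ of $v_0$. If there are two distinct limits, then by Lemma~\ref{lem:limit} every limit is at least $\tau/2-2\gamma$ from $v_0$. It thus suffices to show that
\[
T_*=\inf\{t:\Phi_0(t)<e^{\lambda(\tau/2-2\gamma)^2}\}
\]
is finite with probability at least $1-\zeta$.

Before $T_*$, the average $\Phi_0$ is within $o(1)$ of an upper bound for its terms. Hence all but a fraction $o(1)$ of the curves are within $o(1)$ of $v_1$ or $v_2$. Monotonicity of $\Phi_1$ and $\Phi_2$ bounds the fractions near $v_2$ and $v_1$ by $p+o(1)$ and $1-p+o(1)$. So, with coordinates as in the preceding proof, each half of $[-r,D+r]$ holds at least $2c_1n$ curves, where $c_1=(1-p)/4$.

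Measure depth from the ends of this interval, and put $\theta=\kappa/b$. A \emph{seed} is a curve of depth at least $\theta\tau/2$; the bridge is one. Fix a large integer $\ell$, and then take $\gamma$ small. Curves of depth at least $\theta^{\ell+1}\tau/2$ see all curves, and before $T_*$ there are at most $xn$ of them, where $x=o(1)$. A curve of depth $d$ that sees all curves gives every member of its block depth at least $\theta d$. It becomes a seed itself if its block has a member in the opposite half.

Divide time into rounds of $\ell+1$ steps. Start a round with the set $A$ of seeds, and at each of the first $\ell$ steps replace $A$ by the union of the blocks that meet it. Before $T_*$ we always have $|A|\le xn$. Place the members of $A$ into the partition one at a time. Each enters an occupied block with conditional probability at most $2bx$. So more than $|A|/4$ of them do so with probability at most $\{2(2bx)^{1/4}\}^{|A|}$. Otherwise the union of their blocks has size at least $3|A|/2$, and at least $|A|/2$ members share their block with no other member of $A$.

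At the last step of the round, reveal one partner for each of these lone members. Each partner is in the opposite half with conditional probability at least $c_1$. Chernoff's bound gives at least $c_1|A|/4$ seeds, except with probability $e^{-c_1|A|/16}$. Take $\ell$ so large that $c_1(3/2)^\ell\ge8$. A round that starts with at least $2^j$ seeds then reaches $T_*$ or ends with at least $2^{j+1}$ seeds, except with probability at most
\[
(\ell+1)\{2(2bx)^{1/4}\}^{2^j}+\exp\{-c_1(3/2)^\ell2^j/16\}.
\]
The sum over $j\ge0$ is at most $\zeta$ if $\ell$ is large and $\gamma$ is small. The number of seeds cannot exceed $n$, so $\PP\{T_*<\infty\}\ge1-\zeta$. \qed

\end{document}
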